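\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\method}{\textsc{Steer}}
\newcommand{\prism}{\textsc{Prism}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\V}{\mathcal{V}}

\title{\method{}: Near-Minimax Online Batch Selection under Heavy-Tailed,\\
Anisotropic Gradient Noise via Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online batch selector sees $b$ candidates per step and trains on $k$ of them with nonnegative weights. The convergence theorem for \prism{} bounds the average squared gradient norm by $O(T^{-1/2})$ plus an error floor. Unbiased sparsification removes the floor but keeps the exponent. We determine the best exponent that selection can achieve. Suppose that the losses are smooth in mean square, the gradient noise has a bounded $q$-th moment, and its covariance eigenvalues decay as $j^{-\alpha}$. At a fixed selection ratio, the minimax rate is then
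\[
T^{-(1+\kappa)/(2+\kappa)},\qquad \frac1\kappa=1+\frac{2}{q-2}+\frac1{\alpha-1},
\]
up to one logarithmic factor and in arbitrary dimension. It is attained by \method{}, a validation-free rule that keeps one example from each pair, with equal weights. For every $q>2$ and $\alpha>1$, this is polynomially faster than constant-step SGD on the full batch or with any unbiased selector. The lower bound covers selectors that know the objective and use arbitrary step sizes. Under the assumptions of \prism{} alone, we also find the minimax rate in terms of conic cost, up to absolute constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Online batch selection changes which examples a model trains on and leaves the optimizer as it is. It is used in large language model (LLM) fine-tuning, where per-example gradients can be compared cheaply \citep{wang2024greats}. Its basic theoretical question is how fast the choice of examples can make SGD converge.

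Existing guarantees are of two kinds. Gradient-matching selectors approximate the batch mean and pay for their bias. For \prism{}, \citet[Theorem~1 and Corollary~1]{tang2026prism} prove
\begin{equation}
\Err_T:=\frac1T\sum_{t<T}\E\|\nabla f(w_t)\|_{M_t}^2\le 4\sqrt{\frac{\Delta LL_M\sigma_M^2}{bT}}+\frac52\,\delta_T^2 ,
\label{eq:prism}
\end{equation}
where $\delta_T^2$ is the average conic cost per candidate, which need not decrease with $T$. Unbiased selectors have no such floor, and sharp variance bounds for them are now available \citep{wangli2026}.

Both kinds aim at the batch mean, so at best they reproduce full-batch SGD and its exponent $1/2$. A selector with memory can do more, because it can choose examples whose noise cancels the noise already absorbed. Two properties limit this cancellation, and \citet{tang2026prism} emphasize both for LLMs. Heavy tails put part of the mean on examples that seldom appear. The anisotropy of the noise determines how many directions must be corrected.

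We propose \method{}, which performs this cancellation, and we show that it is nearly optimal for every combination of tail and spectral exponents. Our contributions are:
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{A floor-free spectral bound.} For mean-square smooth losses, Theorem~\ref{thm:upper} replaces the last two terms of the \prism{} theorem by a truncated noise variance. It needs neither bounded noise nor low rank.
\item \textbf{The minimax exponent.} Theorem~\ref{thm:minimax} gives matching upper and lower bounds for all $q\ge2$ and $\alpha\ge1$. The exponent is $4/7$ for $(q,\alpha)=(4,2)$ and $3/5$ for $(\infty,2)$.
\item \textbf{The original setting.} Without the extra smoothness assumption, Theorem~\ref{thm:conic} gives the optimal dependence on $b$, $k$, $T$ and conic cost. Its upper half follows directly from \citet{wangli2026}, and our contribution there is the lower half.
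\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Gradient coresets and unbiased selection.}
Facility location over gradients goes back to \citet{mirzasoleiman2020}. \prism{} and GhostMatch \citep{vafaee2026} apply it to each batch, and both obtain a bound of the form~\eqref{eq:prism}. Importance sampling \citep{katharopoulos2018} and protected sparsification \citep{wangli2026} are unbiased. They improve the variance in the SGD bound of \citet{ghadimi2013}, but not its exponent (Proposition~\ref{prop:unbiased}).

\paragraph{Example ordering and vector balancing.}
The closest work on faster rates is that of \citet{lu2022general}, who analyze SGD through gradient errors averaged over windows and obtain improved rates from quasi-Monte Carlo sequences. We adopt their window viewpoint. GraB \citep{lu2022grab}, its pairwise version \citep{cooper2023} and low-rank thinning \citep{carrell2025} reorder a fixed dataset between epochs, whereas our candidates are fresh at every step. Our choice rule is the self-balancing walk of \citet{alweiss2021}, applied to an error-feedback residual \citep{stich2018}. Correcting an i.i.d.\ stream by discarding samples is the idea of online thinning \citep{dwivedi2019,smirnov2025}. Our target is the STORM estimator \citep{cutkosky2019}.

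\paragraph{Lower bounds.}
Our hard function modifies the chain of \citet{carmon2020}, with a cutoff on later coordinates and rare informative samples as in \citet{arjevani2023}. Counting coordinates delivered per step also appears in lower bounds for compression \citep{huang2022}. \citet{drori2020} prove $T^{-1/2}$ lower bounds for SGD. Information-based bounds cannot give our exponents, since unrestricted methods reach $T^{-2/3}$ on all our classes \citep{fang2018}. The obstruction we use is the nonnegativity of the weights.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\paragraph{Online batch selection.}
Let $f(w)=\E_{z\sim\mathcal D}\,\ell(w,z)$ on $\R^p$. At step $t$ a batch $z_{t,1},\dots,z_{t,b}$ arrives, with gradients $g_{t,i}=\nabla\ell(w_t,z_{t,i})$ and mean $g_t$. A \emph{selector} picks $\mathcal S_t\subseteq[b]$ with $|\mathcal S_t|\le k<b$ and weights $\gamma_{t,j}\ge0$. The update is
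\begin{equation}
w_{t+1}=w_t-\eta M_t\hat g_t,\qquad \hat g_t=\frac1b\sum_{j\in\mathcal S_t}\gamma_{t,j}\,g_{t,j}.
\label{eq:update}
\end{equation}
Here $0\prec M_t\preceq L_MI$ is fixed before the batch is drawn, and $\|u\|_M^2=u^\top Mu$. The weights are unbounded, so they can absorb any adaptive step size. We write $\E_t$ for expectation given the past. The letters $C$ and $c$ denote positive absolute constants.

\paragraph{Conic cost.}
Let $c_{t,r}$ be the minimum, over sets $\mathcal S\subseteq[b]$ of at most $r$ candidates, of
$\sum_{i=1}^b\min_{j\in\mathcal S,\,a\ge0}\|g_{t,i}-ag_{t,j}\|_{M_t}^2$.
This is the conic cost of \citet{tang2026prism} with $r$ rays.

\paragraph{Truncated noise variance.}
Put $\xi(w,z)=\nabla\ell(w,z)-\nabla f(w)$. Let $\lambda_1(w)\ge\lambda_2(w)\ge\cdots$ be the eigenvalues of its covariance. For an integer $n\ge1$ and a threshold $R>0$, define
\begin{equation}
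\V(w)=\sum_j\min\Big\{\lambda_j(w),\frac{R^2\log(2n)}{n}\Big\}
+\E\big[\|\xi(w,z)\|^2\,\one\{\|\xi(w,z)\|>R\}\big]+\frac{R^2}{n}.
\label{eq:V}
\end{equation}
The first term caps the variance in each direction. The second is the variance carried by outliers.

\section{Method: \method{}}
\label{sec:method}

We assume $b\ge2k$ and use the first $2k$ candidates of each batch. If $k<b<2k$, one can replace $k$ by $\lfloor b/2\rfloor\ge k/2$. Steps are grouped into windows of length $m$, so a window contains $n=mk$ pairs. Window $s$ starts at the \emph{anchor} $a_s=w_{sm}$, and $a_{-1}=w_0$.

\subsection{Pairwise Selection with Error Feedback}

During window $s$, the selector tries to keep the sum of the chosen gradients close to a multiple of a target $\mu_s$. It records the difference in a residual $u$. From each pair it prefers the example that reduces $u$, unless the two gradients are far apart, in which case it tosses a fair coin (Algorithm~\ref{alg}). Candidates are scored at the anchor, so their scores are i.i.d.\ within a window. Training uses the current iterate, as~\eqref{eq:update} requires.

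\subsection{Updating the Target}

Let $\bar g_s(w)$ be the mean gradient at $w$ of the $2n$ paired candidates of window $s$. We set $\mu_0=0$ and
\begin{equation}
\mu_{s+1}=\bar g_s(a_s)+(1-\omega_s)\big(\mu_s-\bar g_s(a_{s-1})\big),\qquad \omega_s=1/\min\{s+1,n\}.
\label{eq:target}
\end{equation}
The target affects only which examples are kept. The selector evaluates each paired candidate at two anchors and stores a constant number of parameter-sized vectors.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Window $s$ of \method{}. Here $H=36R^2\log(2n)$, and $\clip$ projects onto $[-1,1]$.}
\label{alg}
$a_s\leftarrow w_{sm}$;\quad $u\leftarrow0$\;
\For{$t=sm,\dots,sm+m-1$}{
  \For{each of the $k$ pairs $(z,z')$ of batch $t$}{
    $v\leftarrow\frac12\big(\nabla\ell(a_s,z)-\nabla\ell(a_s,z')\big)$;\quad $\bar v\leftarrow v\,\one\{\|v\|\le R\}$\;
    $z^*\leftarrow z$ with probability $\frac12\big(1-\clip(\ip{u}{\bar v}/H)\big)$, and $z^*\leftarrow z'$ otherwise\;
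    $u\leftarrow u+\nabla\ell(a_s,z^*)-\mu_s$\;
  }
  Apply~\eqref{eq:update} to the $k$ kept examples, each with weight $b/k$\;
}
Compute $\mu_{s+1}$ by~\eqref{eq:target}\;
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

We bound the error within one window, derive the convergence rate, and then show that it is optimal. The proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}[Tracking bound]
\label{prop:track}
Run one window with a fixed anchor $a$, a fixed target $\mu$ and i.i.d.\ candidates from $\mathcal D$. Let $z_1^*,\dots,z_n^*$ be the kept examples. For every $i\le n$,
\[
\E\Big\|\frac1n\sum_{l\le i}\xi(a,z_l^*)\Big\|^2\le\frac{160\,\V(a)}{n}+8\|\mu-\nabla f(a)\|^2 .
\]
\end{proposition}

Uniform sampling would give the full noise variance in place of $\V(a)$. Of the two assumptions below, the first is that of \citet{tang2026prism}. The second is standard in variance reduction, and by Jensen's inequality it makes $f$ $L$-smooth.

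\begin{assumption}[Smooth objective and unbiased batch]
\label{asm:base}
The function $f$ is $L$-smooth and $f(w_0)-\inf f\le\Delta$. Moreover $\E_tg_t=\nabla f(w_t)$ and $\E_t\|g_t-\nabla f(w_t)\|_{M_t}^2\le\sigma_M^2/b$.
\end{assumption}

\begin{assumption}[Mean-square smooth losses]
\label{asm:mss}
Candidates are i.i.d.\ from $\mathcal D$, and $f(w_0)-\inf f\le\Delta$. For all $w$ and $w'$, we have $\E\,\xi(w,z)=0$, $\E\|\xi(w,z)\|^2\le\sigma^2$ and
$\E\|\nabla\ell(w,z)-\nabla\ell(w',z)\|^2\le L^2\|w-w'\|^2$.
\end{assumption}

\begin{theorem}[Preconditioned convergence of \method{}]
\label{thm:upper}
Let Assumption~\ref{asm:mss} hold, and let $M_t$ be constant on each window. Let $T=mS$ and $0<\eta\le1/(24LL_Mm)$. For every $R>0$,
\[
\Err_T\le C\Big[\frac{\Delta}{\eta T}+L_M\Big(\frac{\bar\V}{n}+\frac{\sigma^2}{n^2}+\frac{\sigma^2\log(en)}{kT}\Big)\Big],
\qquad \bar\V=\frac1S\sum_{s<S}\E\,\V(a_s).
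\]
\end{theorem}

For $q\in[2,\infty]$ and $\alpha\in[1,\infty)$, let $\mathcal P(q,\alpha)$ consist of all problems, in any dimension, that satisfy Assumption~\ref{asm:mss} and
\[
\big(\E\|\xi(w,z)\|^q\big)^{1/q}\le\sigma,\qquad \lambda_j(w)\le\sigma^2j^{-\alpha}\qquad\text{for all }w,j.
\]
For $q=\infty$ the first condition is an almost sure bound. The case $(q,\alpha)=(2,1)$ adds nothing to Assumption~\ref{asm:mss}. Define
\[
\kappa=\Big(1+\frac2{q-2}+\frac1{\alpha-1}\Big)^{-1},\qquad
\mathcal R(B)=\sigma^2\Big(\frac{\Delta L}{\sigma^2B}\Big)^{\frac{1+\kappa}{2+\kappa}},
\]
with $\kappa=0$ if $q=2$ or $\alpha=1$.

\begin{theorem}[Minimax rate of online batch selection]
\label{thm:minimax}
Let $M_t=I$, $b\ge2k$ and $kT\ge\max\{\Delta L/\sigma^2,\ (\sigma^2/\Delta L)^2\}$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item There are choices of $m,R,\eta$ such that, on every problem in $\mathcal P(q,\alpha)$, \method{} satisfies
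\[
\Err_T\le C_\alpha\Big(\frac{\Delta L}{T}+\mathcal R(kT)\log(2kT)\Big),
\]
where $C_\alpha$ depends only on $\alpha$.
\item There is a problem in $\mathcal P(q,\alpha)$ on which every selector satisfies
\[
\Err_T\ge c\Big(\frac{\Delta L}{T}+\mathcal R(bT)\Big).
\]
This includes selectors that know the problem and all future batches.
\end{enumerate}
\end{theorem}

\paragraph{Significance of Theorem~\ref{thm:minimax}.}
For a fixed ratio $k/b$ the two bounds differ by a logarithm. The exponent exceeds $1/2$ exactly when $q>2$ and $\alpha>1$, so neither light tails nor spectral decay helps alone. Full-batch SGD and unbiased selectors with a constant step size have exponent at most $1/2$ on every one of these classes (Proposition~\ref{prop:unbiased}). Since $\kappa<1$, selection also never reaches the exponent $2/3$ of unrestricted variance reduction.

The same lower-bound construction settles the setting of~\eqref{eq:prism}, in which the metric may change at every step.

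\begin{theorem}[Optimal dependence on conic cost]
\label{thm:conic}
Let Assumption~\ref{asm:base} hold, let $1\le r<k$, and suppose that $\E\,c_{t,r}\le b\delta^2$ for all $t$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Some selector and step size achieve
\[
\Err_T\le\frac{2\Delta LL_M}{T}+\sqrt{\frac{8\Delta LL_M}{T}\Big(\frac{\sigma_M^2}{b}+\frac{\delta^2}{k-r}\Big)} .
\]
\item Let $M_t=I$, $L_M=1$, $2\le r\le k/2$, $\delta\le\sigma_M$ and $kT\ge\sigma_M^2/(\Delta L)$. There is a problem satisfying the hypotheses on which every selector has $\Err_T$ at least $c$ times this bound.
\end{enumerate}
\end{theorem}

Thus the conic cost belongs inside the square root, divided by $k$, and it cannot be removed from there.

\section{Conclusion}

A selector that remembers its errors can make SGD converge polynomially faster than training on the whole batch. The tails and the spectrum of the gradient noise determine the best exponent, and an equal-weight choice within pairs attains it up to a logarithm.

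\section*{Limitations}

Theorems~\ref{thm:upper} and~\ref{thm:minimax} use Assumption~\ref{asm:mss} and a metric fixed within windows, which \eqref{eq:prism} does not need. Theorem~\ref{thm:conic} needs neither, but it uses the cost of $r<k$ rays, so it need not beat~\eqref{eq:prism} at short horizons. Theorem~\ref{thm:minimax} leaves a logarithmic gap, and a further gap in $b/k$ when that ratio is large. Its tuning uses the class parameters. The lower bounds concern the identity metric without momentum. Our rates count updates, and a step of \method{} costs a constant factor more than a full-batch step on $2k$ examples. We report no experiments.

\appendix
\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

We write $\Lt{X}=(\E\|X\|^2)^{1/2}$.

\subsection{Proof of Proposition~\ref{prop:track}}

\begin{proof}
Let $\xi_i,\xi_i'$ be the noise vectors of pair $i$ at $a$, and let $\Sigma$ be their common covariance. Put
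\[
y_i=\tfrac12(\xi_i+\xi_i'),\quad v_i=\tfrac12(\xi_i-\xi_i'),\quad
\beta=\nabla f(a)-\mu,\quad \tau^2=\E\big[\|\xi_1\|^2\one\{\|\xi_1\|>R\}\big].
\]
Let $\varepsilon_i=1$ if the first example of the pair is kept, and $\varepsilon_i=-1$ otherwise. The residual satisfies $u_0=0$ and $u_i=u_{i-1}+\beta+y_i+\varepsilon_iv_i$. Set
\[
\phi_i=\ip{u_{i-1}}{\bar v_i}/H,\qquad \zeta_i=\varepsilon_i+\clip(\phi_i).
\]
Given all the pairs, $(\zeta_i)$ is a martingale difference sequence. Each term has conditional variance at most $1$ and conditional range of length $2$. Note that $H\ge R^2$.

\paragraph{Step 1: separating the outliers.}
Let $\mathcal G_i=\{\|\xi_i\|\le R,\ \|\xi_i'\|\le R\}$. Let $\nu=\E[\xi_1\mid\|\xi_1\|\le R]$, with $\nu=0$ if this event is null. Define
\[
y_i^\circ=(y_i-\nu)\one_{\mathcal G_i},\qquad r_i=y_i-y_i^\circ+\varepsilon_i(v_i-\bar v_i).
\]
Given $\mathcal G_i$, the vectors $\xi_i,\xi_i'$ are i.i.d.\ with mean $\nu$, and $\bar v_i=v_i$. Hence
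\begin{equation}
\E y_i^\circ=0,\qquad \|y_i^\circ\|\le2R,\qquad
\E\,y_i^\circ y_i^{\circ\top}=\E\,v_iv_i^\top\one_{\mathcal G_i}\preceq\E\,\bar v_i\bar v_i^\top\preceq\Sigma/2 .
\label{eq:dominate}
\end{equation}
The sign $\varepsilon_i$ is fair whenever $v_i\ne\bar v_i$. So $r_i$ has mean zero given the first $i-1$ pairs and signs.

On $\mathcal G_i$ we have $r_i=\nu$, and
$\Pr(\mathcal G_i)\|\nu\|^2=\|\E\,\xi_1\one\{\|\xi_1\|>R\}\|^2\le\tau^2$.
Off $\mathcal G_i$ we have $r_i\in\{y_i,\xi_i,\xi_i'\}$. There $\|r_i\|\le\max\{\|\xi_i\|,\|\xi_i'\|\}$, and this maximum exceeds $R$. Therefore $\E\|r_i\|^2\le3\tau^2$. The recursion now reads
\begin{equation}
u_i=u_{i-1}-\clip(\phi_i)\bar v_i+y_i^\circ+\zeta_i\bar v_i+r_i+\beta .
\label{eq:urec}
\end{equation}

\paragraph{Step 2: a linear comparison process.}
Let $A_i=I-\bar v_i\bar v_i^\top/H$. With the same $\zeta_i$, define
\[
\tilde u_0=0,\qquad \tilde u_i=A_i\tilde u_{i-1}+y_i^\circ+\zeta_i\bar v_i .
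\]
Fix $t\le n$ and a vector $\theta$. Put $\theta_t=\theta$, $\theta_{i-1}=A_i\theta_i$ and $p_i=\ip{\theta_i}{\bar v_i}$. Then $\ip{\theta}{\tilde u_t}=Y+Z$, where
\[
Y=\sum_{i\le t}\ip{\theta_i}{y_i^\circ},\qquad Z=\sum_{i\le t}\zeta_ip_i .
\]
We claim that $W=\sum_{i\le t}p_i^2$ satisfies, on every realization,
\begin{equation}
W\le H\|\theta\|^2\qquad\text{and}\qquad W\le4\sum_{i\le t}\ip{\theta}{\bar v_i}^2 .
\label{eq:W}
\end{equation}
The first bound follows by summing $\|\theta_{i-1}\|^2\le\|\theta_i\|^2-p_i^2/H$, which also shows $\|\theta_i\|\le\|\theta\|$. The second is an analogue of the union bound for projections of \citet{gao2015}. To prove it, use $\theta-\theta_{i-1}=\theta-\theta_i+p_i\bar v_i/H$ to get
\[
\|\theta-\theta_{i-1}\|^2\le\|\theta-\theta_i\|^2+\big(2p_i\ip{\theta}{\bar v_i}-p_i^2\big)/H .
\]
Summing gives $W\le2\sum_ip_i\ip{\theta}{\bar v_i}$, and Cauchy--Schwarz completes the claim.

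The vector $\theta_i$ depends only on pairs $i+1,\dots,t$. So $Y$ is a sum of martingale differences when the pairs are revealed in reverse order, and~\eqref{eq:dominate} gives $\E Y^2\le\E W$. Given the pairs, $Z$ has mean zero and variance at most $W$. Thus $\E\ip{\theta}{\tilde u_t}^2\le2\E W$. Applying~\eqref{eq:W} and~\eqref{eq:dominate} along an orthonormal eigenbasis of $\Sigma$ yields
\begin{equation}
\E\|\tilde u_t\|^2\le2\sum_j\min\{H,\,2n\lambda_j(a)\}.
\label{eq:lin}
\end{equation}

\paragraph{Step 3: clipping is rare for the linear process.}
Let $\|\theta\|\le R$ and $\lambda=\pm1/(9R^2)$. The variable $x_i=\lambda\ip{\theta_i}{y_i^\circ}-4\lambda^2p_i^2$ is at most $2/9$, so $e^{x_i}\le1+x_i+x_i^2$. Let $\E'$ denote expectation given pairs $i+1,\dots,t$. By~\eqref{eq:dominate} and $p_i^2\le R^4$,
\[
\E'e^{x_i}\le1+\lambda^2\big(-4+2+32\lambda^2R^4\big)\E'p_i^2\le1 .
\]
Hence $\E e^{\lambda Y-4\lambda^2W}\le1$. Hoeffding's lemma gives $\E[e^{\lambda Z}\mid\text{pairs}]\le e^{\lambda^2W/2}$. Since $W\le HR^2$,
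\[
\E e^{\lambda\ip{\theta}{\tilde u_t}}\le e^{9\lambda^2HR^2/2}=(2n)^2 .
\]
Put $\tilde\phi_i=\ip{\tilde u_{i-1}}{\bar v_i}/H$ and $\Lambda=H/(9R^2)=4\log(2n)\ge2$. The vector $\bar v_i$ is independent of $\tilde u_{i-1}$, so $\E e^{\Lambda|\tilde\phi_i|}\le2(2n)^2$. Let $\rho_i=\tilde\phi_i-\clip(\tilde\phi_i)$. As $x^2\le e^{\Lambda x}/2$ for $x\ge0$,
\begin{equation}
\E\rho_i^2\le\tfrac12\E e^{\Lambda(|\tilde\phi_i|-1)}\le(2n)^{-2}.
\label{eq:rho}
\end{equation}

\paragraph{Step 4: comparison.}
Let $D_i=u_i-\tilde u_i$ and $\delta_i=\clip(\phi_i)-\clip(\tilde\phi_i)$. By~\eqref{eq:urec},
\[
D_i=(D_{i-1}-\delta_i\bar v_i+r_i)+\rho_i\bar v_i+\beta .
\]
Clipping is monotone and $1$-Lipschitz, so $\delta_i\ip{D_{i-1}}{\bar v_i}=H\delta_i(\phi_i-\tilde\phi_i)\ge H\delta_i^2$. Also $\E\ip{D_{i-1}}{r_i}=0$. Therefore
\[
\E\|D_{i-1}-\delta_i\bar v_i+r_i\|^2\le\E\|D_{i-1}\|^2-2(H-R^2)\E\delta_i^2+2\E\|r_i\|^2\le\E\|D_{i-1}\|^2+6\tau^2 .
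\]
Minkowski's inequality, \eqref{eq:rho} and induction give $\Lt{D_i}\le\sqrt{6i}\,\tau+i\big(\|\beta\|+R/(2n)\big)$.

Finally, $\sum_{l\le i}\xi(a,z_l^*)=\tilde u_i+D_i-i\beta$. By~\eqref{eq:lin}, its $L^2$ norm is at most
\[
\Big(2\sum_j\min\{H,2n\lambda_j(a)\}\Big)^{1/2}+\sqrt{6n}\,\tau+\frac R2+2n\|\beta\|
\le\sqrt{(72+6+\tfrac14)\,n\V(a)}+2n\|\beta\|,
\]
where we used Cauchy--Schwarz and~\eqref{eq:V}. Divide by $n$ and square.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Replacing $(M_t,\eta)$ by $(M_t/L_M,\eta L_M)$, we may assume $L_M=1$. Put $h=\eta m\le1/(24L)$. In window $s$, write $M$ for the metric. For $0\le t\le m$, set
\[
P_{s,t}=\frac1m\sum_{i<t}\big(\hat g_{sm+i}-\nabla f(a_s)\big),\qquad\text{so that}\qquad
w_{sm+t}=a_s-hM\Big(\frac tm\nabla f(a_s)+P_{s,t}\Big).
\]
Define
\[
G_s^2=\E\|\nabla f(a_s)\|_M^2,\qquad p_s=\max_{t\le m}\Lt{P_{s,t}},\qquad X_s=\max_{t\le m}\Lt{w_{sm+t}-a_s},
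\]
and $X_{-1}=0$. These are finite by induction on the step, because $\Lt{\nabla\ell(w,z)}$ grows at most linearly in $\|w\|$. Sums over $s$ run from $0$ to $S-1$. Since $M\preceq I$,
\begin{equation}
L^2X_s^2\le2L^2h^2(G_s^2+p_s^2)\le(G_s^2+p_s^2)/288 .
\label{eq:X}
\end{equation}

\paragraph{Step 1: error of the target.}
Let $e_s=\mu_s-\nabla f(a_{s-1})$ and $\bar\xi_s=\bar g_s-\nabla f$. By~\eqref{eq:target},
\[
e_{s+1}=(1-\omega_s)e_s+\omega_s\bar\xi_s(a_s)+(1-\omega_s)\big(\bar\xi_s(a_s)-\bar\xi_s(a_{s-1})\big).
\]
Both anchors and $e_s$ are determined before window $s$. The last two terms are therefore conditionally centered averages of $2n$ independent vectors, and
\[
\E\|e_{s+1}\|^2\le(1-\omega_s)^2\E\|e_s\|^2+\omega_s^2\sigma^2/n+L^2X_{s-1}^2/n .
\]
We have $\omega_0=1$, $\omega_s\ge1/n$ and $(1-\omega_s)\omega_{s-1}\le\omega_s$. Induction gives
\[
\E\|e_{s+1}\|^2\le\frac{\omega_s\sigma^2}{n}+\frac{L^2}{n}\sum_{j\le s}(1-1/n)^{s-j}X_{j-1}^2 .
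\]
Moreover $\|e_0\|^2=\|\nabla f(w_0)\|^2\le2L\Delta$ and $\sum_s\omega_s\le\log(en)+S/n$. Since
$\E\|\mu_s-\nabla f(a_s)\|^2\le2\E\|e_s\|^2+2L^2X_{s-1}^2$, we obtain
\begin{equation}
\sum_s\E\|\mu_s-\nabla f(a_s)\|^2\le4L\Delta+\frac{2\sigma^2}{n}\Big(\log(en)+\frac Sn\Big)+4L^2\sum_sX_s^2 .
\label{eq:mu}
\end{equation}

\paragraph{Step 2: error within a window.}
The vector $nP_{s,t}$ is a sum over the first $tk$ kept examples of the terms
\[
\xi(a_s,z^*)+\big(\nabla\ell(w,z^*)-\nabla\ell(a_s,z^*)\big),
\]
where $w$ is the iterate at which $z^*$ is used. Proposition~\ref{prop:track}, applied given the past at the start of the window, bounds the sum of the first parts. The squared norm of a second part is at most the sum of the corresponding squared norms for both members of the pair. That pair is independent of $(w,a_s)$, so each second part has $L^2$ norm at most $\sqrt2LX_s$. Hence
\[
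p_s^2\le320\,\E\V(a_s)/n+16\,\E\|\mu_s-\nabla f(a_s)\|^2+4L^2X_s^2 .
\]
Sum over $s$ and use~\eqref{eq:mu} and~\eqref{eq:X}. With
\[
K=\frac{320S\bar\V}{n}+64L\Delta+\frac{32\sigma^2}{n}\Big(\log(en)+\frac Sn\Big),
\]
this gives $\sum_sp_s^2\le K+68L^2\sum_sX_s^2\le K+\frac14\sum_s(G_s^2+p_s^2)$. Equivalently,
\begin{equation}
\sum_sp_s^2\le\frac43K+\frac13\sum_sG_s^2 .
\label{eq:p}
\end{equation}

\paragraph{Step 3: descent.}
Let $U=\nabla f(a_s)+P_{s,m}$, so that $a_{s+1}=a_s-hMU$. Smoothness, $M\preceq I$ and $Lh\le1$ give
\[
f(a_{s+1})-f(a_s)\le-h\nabla f(a_s)^\top MU+\frac h2\|U\|_M^2=-\frac h2\|\nabla f(a_s)\|_M^2+\frac h2\|P_{s,m}\|_M^2 .
\]
Thus $\sum_sG_s^2\le2\Delta/h+\sum_sp_s^2$. Together with~\eqref{eq:p}, this yields
\[
\sum_sG_s^2\le3\Delta/h+2K,\qquad \sum_sp_s^2\le\Delta/h+2K .
\]
Every iterate of window $s$ satisfies $\E\|\nabla f(w_t)\|_M^2\le2G_s^2+2L^2X_s^2\le3G_s^2+p_s^2$. So $\Err_T\le(10\Delta/h+8K)/S$. The theorem follows from $hS=\eta T$, $nS=kT$ and $L\le1/h$.
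\end{proof}

\subsection{A Hard Instance for All Selectors}

We construct a chain whose next coordinate can start to move only while an auxiliary vector $y$ is small. The noise pushes every coordinate of $y$ in one direction, and only a rare example pushes that coordinate back.

\begin{lemma}[Gated chain]
\label{lem:chain}
There is an absolute constant $G\ge1$ such that, for all $N\ge2$ and $d\ge1$, some smooth $h:\R^N\times\R^d\to\R$ has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $h(0)-\inf h\le6N$. Moreover $\|\nabla^2h\|_{\rm op}$, $\|\nabla_yh\|$ and each $|\partial_{x_j}h|$ are at most $G$.
\item If $x_N=0$, then $\|\nabla h(x,y)\|\ge1$.
\item Let $1\le j<N$ and $x_{>j}=0$. Then $\partial_{x_i}h(x,y)=0$ for all $i>j$, unless both $x_j>1$ and $\|y\|<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
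\[
\Psi(s)=\psi(s-1),\qquad \Phi(s)=\int_{-\infty}^s\psi(3-|t|)\,dt,\qquad V(s)=\int_s^\infty\psi(-1-t)\,dt .
\]
Then $0\le\Phi\le6$, $\Phi'\ge0$, and $\Phi'=1$ on $[-2,2]$. Also $V\ge0\ge V'$, with $V=0$ on $[-1,\infty)$ and $V'=-1$ on $(-\infty,-2]$. With the convention $\Psi(x_0)=1$, define
\begin{align*}
F(x)&=\sum_{j=1}^N\big[V(x_j)-\Psi(x_{j-1})\Phi(x_j)\big],\\
B(x)&=\sum_{j=1}^{N-1}\big(1-\psi(4\|x_{>j}\|^2)\big)\Psi(x_j)\Phi(x_{j+1})\ \ge0,\\
h(x,y)&=F(x)+\psi(2\|y\|-1)B(x)+3\sqrt{1+\|y\|^2}.
\end{align*}

(a) We have $h(0)\le3$ and $h\ge3-6N$. The partial derivatives of $F$ are bounded, and its Hessian is tridiagonal with bounded entries. The $j$-th summand of $B$ is supported in $\{x_j\ge1,\ \|x_{>j}\|\le1/2\}$. These closed sets are pairwise disjoint, so $B$, $\|\nabla B\|$ and $\|\nabla^2B\|_{\rm op}$ are bounded by absolute constants. The two radial functions of $y$ have bounded gradients and Hessians, and the cutoff lies in $[0,1]$. The derivative bounds follow.

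(b) If $\|y\|\ge1/2$, the radial derivative of $h$ in $y$ is at least $3\|y\|/\sqrt{1+\|y\|^2}>1$. Otherwise $\nabla_xh=\nabla F$. Let $j$ be the first index with $x_j<2$. Then $\Psi(x_{j-1})=1$, so $\partial_jF\le V'(x_j)-\Phi'(x_j)\le-1$.

(c) At such a point, $\partial_{j+1}F=-\Psi(x_j)$ and $\partial_iF=0$ for $i>j+1$. The summands of $B$ with index above $j$ vanish nearby. In the other summands, the cutoffs are even in each $x_i$ with $i>j$, so their derivatives in $x_i$ vanish. Hence $\partial_{j+1}B=\Psi(x_j)$ and $\partial_iB=0$ for $i>j+1$. The only derivative left is
$\partial_{x_{j+1}}h=-\big(1-\psi(2\|y\|-1)\big)\Psi(x_j)$,
which is zero unless $x_j>1$ and $\|y\|<1$.
\end{proof}

\begin{lemma}[Lower bound from rare examples]
\label{lem:rare}
Let $d\ge1$ be an integer, $\pi\in(0,1]$ and $R>0$. Let $z\in\{0,\dots,d\}$ take each nonzero value with probability $\pi/d$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$, and put $e_0=0$. There is an $L$-smooth $f(x,y)$ with $f(0)-\inf f\le\Delta$ such that, for the losses
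\[
\ell\big((x,y),z\big)=f(x,y)+R\,\ip{e_z-\tfrac\pi d\one}{y},
\]
every selector with $w_0=0$ and $M_t=I$ satisfies
\begin{equation}
\Err_T\ge c\min\Big\{\Delta L,\ \frac{\pi^2R^2}{d},\ \frac{\Delta L\,d}{T\min\{k,b\pi\}}\Big\}.
\label{eq:rare}
\end{equation}
There is also a noiseless problem on which every selector has $\Err_T\ge c\Delta L/T$.
\end{lemma}

\begin{proof}
Let $\epsilon^2$ be $1/(72G^2)$ times the minimum in~\eqref{eq:rare}. Set
\[
N=\Big\lfloor\frac{\Delta L}{6G\epsilon^2}\Big\rfloor,\qquad \rho=\frac{G\epsilon}{L},\qquad f(w)=\epsilon\rho\,h(w/\rho).
\]
By Lemma~\ref{lem:chain}(a), $f$ is $L$-smooth with gap at most $\Delta$. The choice of $\epsilon$ gives $N\ge2$ and
\begin{equation}
\pi R\ge5G\epsilon\sqrt d,\qquad N-1\ge\frac{\Delta L}{18G\epsilon^2}\ge\frac{4T\min\{k,b\pi\}}{d}.
\label{eq:choices}
\end{equation}
Write $w_t/\rho=(x_t,y_t)$. In these coordinates, a step subtracts a nonnegative combination of at most $k$ vectors
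\[
\nabla h(x_t,y_t)+\big(0,\ \tfrac R\epsilon(e_z-\tfrac\pi d\one)\big),
\]
with $z$ in the batch. Let $\Gamma_t$ be the sum of the coefficients.

Put $\tau_0=0$. For $1\le j<N$, let $\tau_j$ be the first $t\ge\tau_{j-1}$ with $x_{t,j}>1$ and $\|y_t\|<1$, or $\infty$ if there is none. By Lemma~\ref{lem:chain}(c) and induction, $x_{t,i}=0$ whenever $i>j$ and $t\le\tau_j$.

Suppose that $\tau_j<\infty$, and consider the steps $t\in[\tau_{j-1},\tau_j)$. They move $x_j$ from $0$ to above $1$, so $\sum_t\Gamma_t\ge1/G$. Let $J\subseteq[d]$ be the set of nonzero values of $z$ that none of these steps selects. Suppose that $|J|\ge d/2$, and let $\theta=\one_J/\sqrt{|J|}$. By~\eqref{eq:choices}, each of these steps satisfies
\[
\ip{\theta}{y_{t+1}-y_t}\ge\Gamma_t\Big(\frac{\pi R\sqrt{|J|}}{\epsilon d}-G\Big)\ge2G\Gamma_t .
\]
Summing gives $\|y_{\tau_j}-y_{\tau_{j-1}}\|\ge2$. This is impossible, since both points lie in the open unit ball. So these steps select more than $d/2$ examples with $z\ne0$.

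Consequently, $\tau_{N-1}\le T$ requires more than $(N-1)d/2$ such selections in the first $T$ steps. Their number is at most $kT$, and at most the number of candidates with $z\ne0$. Its expectation is therefore at most $T\min\{k,b\pi\}\le(N-1)d/4$. By Markov's inequality, $\tau_{N-1}>T$ with probability at least $1/2$. On this event $x_{t,N}=0$ for all $t\le T$, so $\|\nabla f(w_t)\|\ge\epsilon$ by Lemma~\ref{lem:chain}(b). Thus $\Err_T\ge\epsilon^2/2$.

For the noiseless problem, take $\ell=f$ and $\epsilon^2=\Delta L/(72G^2T)$. Since $\tau_j>\tau_{j-1}$ whenever $\tau_{j-1}$ is finite, we have $\tau_{N-1}\ge N-1\ge T$. The same conclusion follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
If $\kappa>0$, put $\kappa_1=2\kappa/(q-2)$ and $\kappa_2=\kappa/(\alpha-1)$. If $q=2$, put $(\kappa_1,\kappa_2)=(1,0)$. If $q>2$ and $\alpha=1$, put $(\kappa_1,\kappa_2)=(0,1)$. In all cases
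\begin{equation}
\kappa+\kappa_1+\kappa_2=1,\qquad (\alpha-1)\kappa_2=\kappa,\qquad (\kappa+\kappa_1)/q=\kappa_1/2 .
\label{eq:kappa}
\end{equation}
For $B\ge kT$, let $n_B=(\sigma^2B/\Delta L)^{1/(2+\kappa)}$. The hypothesis on $kT$ gives $1\le n_B\le n_B^{1+\kappa}\le B$. Moreover
\begin{equation}
\mathcal R(B)=\sigma^2n_B^{-1-\kappa}=\Delta Ln_B/B .
\label{eq:RB}
\end{equation}

\paragraph{(i) Upper bound.}
Take $m=\lceil n_{kT}/k\rceil\le T$, $n=mk$, $\eta=1/(24Lm)$ and $R=\sigma n^{\kappa_1/2}$. We bound the three terms of~\eqref{eq:V}.

The outlier term is zero if $q=\infty$. Otherwise it is at most $\sigma^qR^{2-q}=\sigma^2n^{-\kappa}$. The last term is $R^2/n=\sigma^2n^{-\kappa-\kappa_2}$. If $\alpha=1$, the first term is at most $\sigma^2=\sigma^2n^{-\kappa}$. If $\alpha>1$, use
\[
\sum_j\min\{j^{-\alpha},t\}\le\int_0^\infty\min\{x^{-\alpha},t\}\,dx=\frac{\alpha}{\alpha-1}\,t^{1-1/\alpha}
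\]
with $t=n^{-\kappa-\kappa_2}\log(2n)$, and note that $(\kappa+\kappa_2)(1-1/\alpha)=\kappa$. In all cases $\V(w)\le C_\alpha\sigma^2n^{-\kappa}\log(2n)$.

Completing the last window at most doubles $T$. So Theorem~\ref{thm:upper} gives
\[
\Err_T\le C_\alpha\Big(\frac{\Delta Lm}{T}+\Big(\frac{\sigma^2}{n^{1+\kappa}}+\frac{\sigma^2}{kT}\Big)\log(2kT)\Big).
\]
By~\eqref{eq:RB}, the first term is at most $\Delta L/T+\mathcal R(kT)$. Each of the two inner fractions is at most $\mathcal R(kT)$.

\paragraph{(ii) Lower bound.}
Write $n=n_{bT}$, and apply Lemma~\ref{lem:rare} with
\[
d=\lfloor n^{\kappa_2}\rfloor,\qquad \pi=n^{-\kappa-\kappa_1},\qquad R=\tfrac12\sigma n^{\kappa_1/2}.
\]
The noise is $R(e_z-\E e_z)$. It does not depend on $w$, so the losses are $L$-smooth. By~\eqref{eq:kappa}, its $L^q$ norm is at most $2R\pi^{1/q}=\sigma$. Its covariance has rank at most $d$, and its eigenvalues are at most
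\[
\pi R^2/d=\sigma^2n^{-\kappa}/(4d)\le\sigma^2d^{-\alpha}.
\]
Hence the problem lies in $\mathcal P(q,\alpha)$. Since $n/2\le d/\pi\le n$, equation~\eqref{eq:RB} gives
\[
\Delta L\ge\mathcal R(bT),\qquad \frac{\pi^2R^2}{d}\ge\frac{\mathcal R(bT)}4,\qquad \frac{\Delta L\,d}{Tb\pi}\ge\frac{\mathcal R(bT)}2 .
\]
Thus $\Err_T\ge c\,\mathcal R(bT)$. If $\Delta L/T$ is the larger term, use the noiseless problem instead.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conic}}

We use the following result of \citet[Theorem~1 and the corollary ``Comparison at a common budget'']{wangli2026}, specialized to uniform weights. Let $x_1,\dots,x_b\in\R^p$, let $U$ be a subspace of dimension at most $r$, and let $r<k<b$. Then there is a random probability vector $Q$ with at most $k$ nonzero entries such that $\E Q_i=1/b$ and
\[
\E\Big\|\sum_i(Q_i-1/b)x_i\Big\|^2\le\frac1{b(k-r)}\sum_i\operatorname{dist}(x_i,U)^2 .
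\]

\begin{proof}
(i) Apply this result to $x_i=M_t^{1/2}g_{t,i}$, with $U$ spanned by the rays that attain $c_{t,r}$, and put $\gamma_{t,i}=bQ_i$. Then $\sum_i\operatorname{dist}(x_i,U)^2\le c_{t,r}$. So $\hat g_t$ is unbiased, and
\[
\E\|\hat g_t-\nabla f(w_t)\|_{M_t}^2\le\nu:=\sigma_M^2/b+\delta^2/(k-r).
\]
For $\eta\le1/(LL_M)$, smoothness gives
\[
\E f(w_{t+1})\le\E f(w_t)-\tfrac\eta2\E\|\nabla f(w_t)\|_{M_t}^2+\tfrac12LL_M\eta^2\nu .
\]
Hence $\Err_T\le2\Delta/(\eta T)+LL_M\eta\nu$. Take $\eta=\min\{1/(LL_M),\sqrt{2\Delta/(LL_M\nu T)}\}$.

(ii) Write $\sigma=\sigma_M$. Since $k-r\ge k/2$, it suffices to prove each of the lower bounds $c\Delta L/T$, $c\sqrt{\Delta L\sigma^2/(bT)}$ and $c\sqrt{\Delta L\delta^2/(kT)}$ on some admissible problem. All three quantities are at most $\Delta L$. The noiseless problem of Lemma~\ref{lem:rare} gives the first.

For the second, let $n=\sqrt{\sigma^2bT/(\Delta L)}$. If $n<1$, the first bound implies it. Otherwise apply Lemma~\ref{lem:rare} with $d=1$, $\pi=1/n$ and $R=\sigma\sqrt n$. The variance is at most $\sigma^2$. There are only two distinct examples, so $c_{t,r}=0$.

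For the third, let $n=\sqrt{\delta^2kT/(\Delta L)}$, where again we may assume $n\ge1$. Apply Lemma~\ref{lem:rare} with $d=\lfloor n\rfloor$, $\pi=1$ and $R=\delta/2$. The variance is at most $\delta^2\le\sigma^2$. Any two candidate gradients are within distance $\delta$, so $c_{t,r}\le b\delta^2$.

In both cases \eqref{eq:rare} gives the required bound.
\end{proof}

\section{Additional Theoretical Results}

The following standard type of argument \citep[cf.][]{drori2020} shows that the gain over unbiased selection is real.

\begin{proposition}[Unbiased selectors have exponent at most $1/2$]
\label{prop:unbiased}
Let $M_t=I$ and $T\ge\max\{2,\sigma^2/(b\Delta L)\}$. There is a problem lying in every $\mathcal P(q,\alpha)$ with the following property. For every constant step size, full-batch SGD and every selector with $\E[\hat g_t\mid\text{past, batch}]=g_t$ satisfy
$\Err_T\ge\frac1{192}\sqrt{\Delta L\sigma^2/(bT)}$.
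\end{proposition}

\begin{proof}
Put $\epsilon^2=\sqrt{\Delta L\sigma^2/(bT)}\le\Delta L$ and $D=\Delta/(2\epsilon)$. On $\R^2$, start from $0$ and take
\[
\ell((x,y),z)=\varphi(x)+\tfrac L2y^2+\sigma zy,\qquad
\varphi'(x)=\min\{0,\,-\epsilon+L(x-D)_+\},
\]
where $z$ is a fair sign. The gap is $\Delta/2+\epsilon^2/(2L)\le\Delta$, so the problem lies in every class.

We have $x_t\ge0$ and $\E x_t\le\eta\epsilon t$. If $\eta\le\Delta/(4\epsilon^2T)$, Markov's inequality gives $\Pr(x_t\le D)\ge1/2$ for all $t\le T$. Hence $\Err_T\ge\epsilon^2/2$.

Otherwise $\theta=\eta L>\Delta L/(4\epsilon^2T)\ge1/(4T)$. Unbiasedness gives $\E y_{t+1}^2\ge(1-\theta)^2\E y_t^2+\eta^2\sigma^2/b$. Since $(1-\theta)^{2i}\ge1/2$ for integers $0\le i\le1/(4\theta)$, every $t\ge T/2$ satisfies
\[
L^2\E y_t^2\ge\frac{\theta^2\sigma^2}{2b}\min\Big\{t,\frac1{4\theta}\Big\}\ge\frac{\theta\sigma^2}{16b}\ge\frac{\epsilon^2}{64}.
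\]
At least a third of the indices $t<T$ satisfy $t\ge T/2$.
\end{proof}

\end{document}
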